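# Feature Alternations and the Optimal Communication Rate for Networked Information Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bateni et al. (2026a) compress the messages in the networked regression model of Kearns, Roth and Ryu with a shared $k$-dimensional sketch. Compression adds $O(\sigma^2\sqrt{d/k})$ to their risk bound, where $\sigma^2$ bounds the risk of the all-columns benchmark. We ask for the smallest excess risk that any protocol can achieve on a given path with $m$ samples and $b$ bits per edge.

Let $n_{ij}$ count the alternations of the path between features $i$ and $j$, with $n_{ij}=\infty$ if some agent sees both. First, we prove that every protocol has worst-case excess risk at least a constant times
$$
\sigma^2\Big(\frac dm+\frac1b\max_{|T|\le\lceil1/\sigma\rceil}\ \sum_{i}\ \max_{j\in T}\frac1{n_{ij}}\Big),
$$
once the sample size and total communication are large relative to $d$. Second, we give a matching protocol based on row subsampling. On every periodic path it is optimal up to a constant factor when $\sigma$ is constant. If each feature appears a bounded number of times per period, it is optimal up to one logarithm for every $\sigma$. For $M$-covered paths of depth $D$, the worst-case cost of compression is $\widetilde\Theta(\sigma^2dM/(bD))$.

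## 1 Introduction

When the columns of a data set are spread over a network, an agent can compute the correlation of two features only if it holds both. All other correlations must be learned from messages. The accuracy lost to short messages should therefore depend on who holds which features, and on the order in which the agents act.

Kearns et al. (2026) introduced a model in which each agent combines its own features linearly with the predictions of its parents. Bateni et al. (2026a) study this model on $m$ shared samples. They consider a path of $D$ agents in which any $M$ consecutive agents cover all $d$ features. Their shared-sketch protocol sends $k\gtrsim d$ numbers per edge and has excess risk
$$
O(M/\sqrt D)+\widetilde O(d/\sqrt m)+O\big(\sigma^2\sqrt{d/k}\big). \tag{1}
$$
The last term does not decrease with depth, and it is the same for all feature allocations. Their paper gives no lower bound, so it leaves open how much of this term is necessary.

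We show that the relevant quantity is
$$
\kappa_s=\max_{|T|\le s}\ \sum_{i=1}^d\ \max_{j\in T}\frac1{n_{ij}},\qquad s=\lceil1/\sigma\rceil .
$$
The noise level changes its form. At $\sigma=1$ it equals $\max_j\sum_i1/n_{ij}$, while for $\sigma\le1/d$ it equals $\sum_i\max_j1/n_{ij}$.

**Lower-bound analysis.** Our first result is a lower bound of order $\sigma^2(d/m+\kappa_s/b)$ on every covered path (Theorem 3.5). Messages and local computation are arbitrary. There are two obstacles. Feature sets overlap, so no single split of the agents into two parties captures the problem. We build one family of distributions that supports a different split for each unknown coefficient. Also, the weight an agent puts on its parent's prediction is a real number that affects the output without being transmitted. We show that these weights are worth at most a constant factor in communication.

**Fresh-row protocol.** Our second result is a protocol that attains this rate on periodic paths up to a factor $O(\min\{\sigma^{-2},rL\})$ (Theorem 4.4). Here each feature appears at most $r$ times per period, and $L$ is a logarithm. The protocol needs only $O(d)$ numbers per edge. On every sufficiently deep $M$-covered path, with $k\gtrsim d$ numbers per edge, it replaces (1) by
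$$
O\Big(\sigma^2\Big(\frac dm+\frac{dM}{kD}\Big)\Big).
$$
This is optimal in the worst case, up to the number of bits used to write one number. Overlap can lower the cost further. On one allocation the optimal compression error is $\widetilde\Theta(\sigma/(bD))$ for $\sigma\ge1/d$, so it scales with the *square root* of the benchmark risk.

Section 2 defines the model and the alternation counts. Section 3 proves the lower bound. Section 4 presents the protocol and compares it with the shared sketch.

### 1.1 Related Work

The closest work is Bateni et al. (2026a), whose benchmark and distributional assumptions we adopt. Pal (2026) and Bateni et al. (2026b) prove depth lower bounds for least-squares agents in the population model, and the latter obtain the rate $\Theta(M^2/D)$. Those results concern a fixed learning rule with unrestricted messages.

Hadar et al. (2019) showed that two parties exchanging $N$ bits can estimate one correlation with squared error $\Theta(1/N)$ and no better. Their data-processing inequality is the information-theoretic input to our proof. Communication bounds are also known for covariance estimation from disjoint feature blocks (Rahmani et al., 2024; Tan and Han, 2026), for sparse regression on disjoint blocks (Chen and Zhang, 2026), and for regression with additively shared data (Li et al., 2023). These bounds do not depend on a pattern of overlaps or on an order of agents. Cheng et al. (2023) allow overlapping feature sets, but their agents hold separate samples. We know of no earlier characterization in terms of the allocation and the noise level.

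Several of our tools are standard. These include Assouad's method, the estimation of inner products from signs of random projections, control variates, and Maurey's sampling argument. Sketched Hessians appear in Pilanci and Wainwright (2016), and averaging over independent sketches appears in Bartan and Pilanci (2023). Our optimization lemma follows the stochastic-gradient analyses of Lan (2012) and Stich (2019).

## 2 Preliminaries

The sample $(X,y)\in\mathbb R^{m\times d}\times\mathbb R^m$ consists of $m$ independent draws from a distribution $\mathcal D$, with $d\ge2$. Write
$$
\mathcal R(\beta)=\mathbb E(\beta^\top x-y)^2,\qquad F(\beta)=\tfrac1m\|X\beta-y\|_2^2,\qquad \Sigma=\mathbb E\,xx^\top,\qquad\widehat\Sigma=\tfrac1mX^\top X,
$$
and $\|v\|_H^2=v^\top Hv$.

### 2.1 Network and $b$-bit protocols

The network is a path $P$ of agents $1,\dots,D$. The feature sets $S_1,\dots,S_D\subseteq[d]$, the problem parameters, and a source of random coins are public. Agent $t$ sees the columns $X_{S_t}$, the labels, and a $b$-bit message from agent $t-1$. From these it computes, in any way, its own message and real coefficients $(w_t,a_t)$. Its predictor is
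$$
f_t(x)=w_t^\top x_{S_t}+a_tf_{t-1}(x),\qquad f_0=0 .
$$
The output is $f_D(x)=\widehat\beta^\top x$. The protocols of Bateni et al. (2026a) have this form on a path once their messages are written in finite precision.

### 2.2 Coverage and alternations

**Assumption 2.1 ($M$-coverage).** Any $M$ consecutive agents together observe every feature.

Let $K=\lfloor D/M\rfloor$, and divide the first $KM$ agents into $K$ *blocks* of length $M$. The path is *periodic* if $S_{t+M}=S_t$ for all $t\le D-M$.

**Definition 2.2 (Alternations).** Let $Q$ be a stretch of at least $M$ consecutive agents. Features $i$ and $j$ *meet* in $Q$ if some agent of $Q$ observes both. In that case, which includes $i=j$, set $n_{ij}(Q)=\infty$. Otherwise, read along $Q$ and write down $i$ or $j$ whenever that feature is observed. Then $n_{ij}(Q)$ is the number of changes of letter in this word. Define
$$
\kappa_s(Q)=\max_{1\le|T|\le s}\sum_{i=1}^d\max_{j\in T}\frac1{n_{ij}(Q)},\qquad
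\nu_s(Q)=\max_{|T|\le s}\big|\{i:\ n_{ij}(Q)<\infty\text{ for some }j\in T\}\big|.
$$

We omit the argument when $Q=P$. Every block contains both letters, so $n_{ij}\ge K$.

### 2.3 All-columns benchmark

We normalize the benchmark radius and the bounds on the data to one. Let $\mathcal B=\{\beta:\|\beta\|_1\le1\}$, and let $\beta^*$ minimize $\mathcal R$ over $\mathcal B$. Fix $\lambda\in(0,3/4]$. Let $\sigma\in(0,1]$ and $s=\lceil1/\sigma\rceil$.

**Assumption 2.3 (Boundedness, covariance and noise).** Almost surely $\|x\|_\infty\le1$ and $|y|\le1$. Moreover $\Sigma\succeq\lambda I_d$ and $\mathcal R(\beta^*)\le\sigma^2$.

The last condition is automatic when $\sigma=1$. The minimax excess risk of the path is
$$
\mathcal E=\inf_{b\text{-bit protocols}}\ \sup_{\mathcal D}\ \big(\mathbb E\,\mathcal R(\widehat\beta)-\mathcal R(\beta^*)\big),
$$
where $\mathcal D$ ranges over the distributions satisfying Assumption 2.3.

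Throughout, $L=\log(2dDm/\sigma)$, and $\widetilde\Theta$ hides powers of $L$. Constants $c>0$ are universal. Constants $C$, and those in $O(\cdot)$, may depend on $\lambda$.

## 3 Lower-bound analysis

We first state a known two-party inequality and extend it to outputs that neither party holds. We then construct the hard distributions and reduce each unknown coefficient to the two-party problem. The supporting proofs are in Appendix A.

In the two-party problem, Alice holds $Z\in\{\pm1\}^m$ and Bob holds $Z'\in\{\pm1\}^m$. Under $\mathbb P_\rho$, the coordinate pairs are independent, with uniform marginals and correlation $\rho$. A party's *view* consists of its input, the transcript, and the public coins.

**Theorem 3.1 (Hadar et al., 2019, inequality (10)).** For any interactive protocol that exchanges $N$ bits, the Kullback–Leibler divergence of either party's view under $\mathbb P_\rho$ from the same view under $\mathbb P_0$ is at most $\rho^2N$ bits.

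The next theorem accounts for the untransmitted weights $a_t$.

**Theorem 3.2 (Bilinear outputs).** Suppose that after exchanging $N$ bits, Alice computes $U\in\mathbb R^N$ and Bob computes $U'\in\mathbb R^N$. Let $h=\langle U,U'\rangle$. If $\rho^2N\le10^{-4}$, then for every $\tau\in\mathbb R$,
$$
\mathbb E_0h^2+\mathbb E_\rho(h-\tau)^2\ge10^{-7}\tau^2 .
$$

To define the hard distributions, fix disjoint sets $T,I\subseteq[d]$ with $1\le|T|\le s$. Give each $i\in I$ a partner $j(i)\in T$. Let $\theta\in[0,\infty)^I$ satisfy $\sum_i\theta_i\le1/2$. Under $\mathcal D_\theta$, the pair $(x,\xi)\in\{\pm1\}^{d+1}$ has density
$$
p_\theta(x,\xi)=1+\frac12\sum_{i\in I}\theta_i\,x_i\,(x_{j(i)}-\xi)
$$
with respect to the uniform law, and the label is
$$
y=\frac1{2s}\Big(\xi+\sum_{j\in T}x_j\Big).
$$
No agent observes $\xi$. The label depends on the sum $x_{j(i)}+\xi$, while $x_i$ is correlated with the difference $x_{j(i)}-\xi$.

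**Lemma 3.3 (The hard family).** Each $\mathcal D_\theta$ satisfies Assumption 2.3. For every $\beta\in\mathbb R^d$,
$$
\mathcal R(\beta)-\mathcal R(\beta^*)\ge\tfrac34\|\beta-\beta^*\|_2^2 .
$$
For $i\in I$ we have $|\beta_i^*|\ge\theta_i/(4s)$, and $\beta_i^*=0$ if $\theta_i=0$.

**Lemma 3.4 (Two-party simulation).** Fix a $b$-bit protocol, an index $i\in I$, and all coordinates of $\theta$ except $\theta_i$. Let $N_i=\min\{m,\,b\,n_{i,j(i)}\}$. There is a two-party protocol of the form in Theorem 3.2, with $N=N_i$ and independent of $\theta_i$, such that the law of $h$ under $\mathbb P_{2\theta_i}$ is the law of $\widehat\beta_i$ under $\mathcal D_\theta$.

Together these give the main result of this section.

**Theorem 3.5 (Lower bound for all protocols).** Under Assumption 2.1, if $m\ge d^2$ and $bK\ge d^2$, then
$$
\mathcal E\ge c\,\sigma^2\Big(\frac dm+\frac{\kappa_s}b\Big).
$$

The bound $|T|\le s$ comes from the $\ell_1$ ball, which has room for about $1/\sigma$ coefficients of size $\sigma$. Each remaining feature may be slightly correlated with one of these, and can then be used to cancel part of the noise. The adversary chooses for each feature the partner with which it alternates least.

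*Proof.* Fix $T$, $I$ and the partners. Since $n_{ij}\ge K$, we have $N_i\ge d^2$. Hence the numbers $\delta_i=1/(200\sqrt{N_i})$ sum to at most $1/2$. Draw $\theta$ uniformly from $\prod_{i\in I}\{0,\delta_i\}$.

Fix $i$ and condition on the other coordinates of $\theta$. By Lemma 3.3, $\beta_i^*$ is either $0$ or a number $\tau$ with $|\tau|\ge\delta_i/(4s)$. Lemma 3.4 and Theorem 3.2, with $\rho=2\delta_i$, give
$$
\mathbb E(\widehat\beta_i-\beta^*_i)^2\ge\frac{10^{-7}}2\cdot\frac{\delta_i^2}{16s^2}.
$$
Summing over $i$, and using Lemma 3.3 and $s\le2/\sigma$, we obtain
$$
\mathcal E\ge c\,\sigma^2\sum_{i\in I}\max\Big\{\frac1m,\ \frac1{b\,n_{i,j(i)}}\Big\}. \tag{2}
$$
The choice $T=\{1\}$, $I=\{2,\dots,d\}$ gives the term $\sigma^2d/m$.

For the other term, assume $\kappa_s>0$ and let $T_0$ attain it. Let $j(i)$ minimize $n_{ij}$ over $j\in T_0$, and discard those $i$ for which the minimum is infinite. The remaining indices satisfy $j(i)\ne i$.

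Let $T$ be a uniformly random subset of $T_0$. Let $I$ consist of the remaining $i$ with $i\notin T$ and $j(i)\in T$. Each remaining index lies in $I$ with probability at least $1/4$. Some outcome therefore has $\sum_{i\in I}1/n_{i,j(i)}\ge\kappa_s/4$, and (2) gives the term $\sigma^2\kappa_s/b$. Averaging the two bounds finishes the proof. ∎

## 4 Fresh-row protocol

A shared sketch exposes the same $k$ measurements of the data to every agent. The protocol below draws new rows as it moves along the path, so the information it collects grows with the number of alternations. The supporting proofs are in Appendix B.

We work in the regime
$$
b\ge CdL,\qquad bK\ge Cd^2L^3,\qquad K\ge CL,\qquad m\ge Cd(d+L), \tag{3}
$$
for a sufficiently large $C$. The first condition is the requirement $k\gtrsim d$ of the shared sketch, expressed in bits. The second and fourth are the hypotheses of Theorem 3.5, up to logarithms.

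### 4.1 Protocol and risks

A *word* is a real number written with $\Theta(L)$ bits, as specified in Appendix B.4. Let $k$ be the largest integer such that $3k$ words fit into $b/2$ bits. Then $k=\Theta(b/L)$, and (3) gives $k\ge4d$. Write $g=\frac12\nabla F$ and $F_{\min}=\min_{\mathcal B}F$. For a large constant $C_1$, put
$$
\ell=\min\{m,\lfloor k/d\rfloor\},\qquad \mu=1+\frac{C_1dL}{\ell},\qquad \chi=\frac{26\mu}\lambda,\qquad J=\Big\lfloor\frac{K-2}4\Big\rfloor,
$$
$$
\gamma=1-\frac1{2\chi},\qquad \alpha_q=2+\frac{(q-J)_+}{2\chi},\qquad \omega_q=\alpha_q\gamma^{(J-q)_+},\qquad W=\sum_{q=1}^{2J}\omega_q .
$$
For $1\le q\le2J$, let $Q_q$ be the union of blocks $2q$ and $2q+1$.

1. Block 1 writes the first $\ell$ rows of $X$ into the message, where they stay. Let $\widetilde\Sigma$ be their second-moment matrix. Set $G=4(\widetilde\Sigma+\mu I_d)$ and $\beta^{(1)}=0$.

2. The stretch $Q_q$ carries $\beta^{(q)}$ and computes an estimate $\widehat g_q$ of $g(\beta^{(q)})$ with fresh coins. Its last agent sets
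$$
\beta^{(q+1)}=\arg\min_{\beta\in\mathcal B}\ 2\langle\widehat g_q,\beta\rangle+\alpha_q\|\beta-\beta^{(q)}\|_G^2
$$
and adds $\omega_q\beta^{(q+1)}/W$ to a running sum in the message.

3. Let $\widehat\beta$ be the final sum. In block $4J+2$, the first observer of each feature $i$ gives it the coefficient $\widehat\beta_i$. All other feature coefficients are zero, and every $a_t$ equals one.

### 4.2 Gradient estimates

Let $Q$ be a stretch of at least $2M$ agents who know $\beta\in\mathcal B$. We use two estimates of
$$
g_i(\beta)=\sum_j\beta_j\widehat\Sigma_{ij}-X_i^\top y/m .
$$
Both are accumulated in $d$ words. Whenever several agents could add a term, the first of them does.

**The alternation estimate.** The label term and the terms for pairs that meet in $Q$ are added exactly. For the other terms, feature $j$ owns $\lceil b|\beta_j|/4\rceil$ one-bit slots, at most $b/2$ in total.

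Each observer of $j$ draws a fresh public uniform row for each of these slots. It overwrites the slot with a random sign whose mean is the value of $x_j$ in that row. At each alternation from $j$ to $i$, the observer of $i$ multiplies the signs by the values of $x_i$ in the same rows. The average of all these products over $Q$ replaces $\widehat\Sigma_{ij}$.

**The residual estimate.** Draw $k$ public rows uniformly with replacement. Let $\mathsf E_k$ and $\mathsf E_m$ denote averages over these rows and over the whole sample. The first $M$ agents accumulate the $k$ values of $\beta^\top x$. The next $M$ agents add $\mathsf E_k[x_i(\beta^\top x-y)]$ to coordinate $i$. Let
$$
z_i=\sum_{j:\ n_{ij}(Q)<\infty}|\beta_j|.
$$
If $z_i\le\sigma$, the agents also remove the sampling error from every term that one of them can compute. An observer of $i$ adds $(\mathsf E_k-\mathsf E_m)[x_iy]$. For each $j$ that meets $i$, an observer of both adds $\beta_j(\mathsf E_m-\mathsf E_k)[x_ix_j]$.

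With either estimate, a message holds at most $3k$ words and $b/2$ further bits.

**Lemma 4.1 (Variance of the estimates).** Conditional on the sample, both estimates are unbiased and satisfy
$$
\mathbb E\|\widehat g-g(\beta)\|_2^2\le V+\tfrac14\big(F(\beta)-F_{\min}\big). \tag{4}
$$
For the alternation estimate, $V=12\kappa_1(Q)/b$ and the second term can be omitted. For the residual estimate, $V=2\nu_s(Q)(\sigma^2+F_{\min})/k$.

### 4.3 Main guarantees for the fresh-row protocol

The first lemma turns gradient variance into empirical risk. The second passes to population risk.

**Lemma 4.2 (Optimization).** Fix a sample with $\widehat\Sigma\preceq G\preceq\chi\widehat\Sigma$ and $G\succeq\mu I_d$. Suppose that, given the past, every $\widehat g_q$ is unbiased and satisfies (4). Then
$$
\mathbb E F(\widehat\beta)-F_{\min}\le\gamma^J(4\|G\|+1)+\frac{32\chi V}{\mu J}.
$$

**Lemma 4.3 (Population transfer).** Let $\Phi$ be a quadratic function with Hessian $2H$, where $H\succeq\Sigma/4$. For every $\beta\in\mathcal B$,
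$$
\lambda\|\beta-\beta^*\|_2^2\le\mathcal R(\beta)-\mathcal R(\beta^*)\le8\big(\Phi(\beta)-\Phi(\beta^*)\big)+\frac{16}\lambda\|\nabla\Phi(\beta^*)-\nabla\mathcal R(\beta^*)\|_2^2 .
$$

**Theorem 4.4 (Minimax rate).** Under Assumption 2.1 and (3),
$$
\mathcal E\le C\Big(\frac{\sigma^2d}m+\frac{\min\{\max_q\kappa_1(Q_q),\ \sigma^2L\max_q\nu_s(Q_q)\}}{bK}\Big). \tag{5}
$$
If the path is periodic and each feature is observed by at most $r$ agents per period, then
$$
c\,\sigma^2\Big(\frac dm+\frac{\kappa_s}b\Big)\ \le\ \mathcal E\ \le\ C\sigma^2\Big(\frac dm+\min\{\sigma^{-2},\,rL\}\,\frac{\kappa_s}b\Big). \tag{6}
$$

*Proof.* Let $\Omega$ be the event that
$$
\tfrac12\Sigma\preceq\widehat\Sigma\preceq\tfrac32\Sigma,\qquad \tfrac12(\Sigma+\mu I_d)\preceq\widetilde\Sigma+\mu I_d\preceq\tfrac32(\Sigma+\mu I_d).
$$
Appendix B.3 shows that $\Pr(\Omega^c)\le\sigma^2/m$. Since $\mathcal R\le4$ on $\mathcal B$, the complement contributes at most $4\sigma^2/m$.

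On $\Omega$ we have
$$
\widehat\Sigma+2\mu I_d\preceq G\preceq6(\Sigma+\mu I_d)\preceq(24\mu/\lambda)\widehat\Sigma, \tag{7}
$$
so Lemma 4.2 applies. We have $\chi=O(1+d^2L^2/b)$, so (3) makes $J$ a large multiple of $\chi L$. As $\|G\|=O(dL)$, the first term in Lemma 4.2 is at most $\sigma^2/m$. The second is $O(V/K)$.

Next apply Lemma 4.3 with $\Phi=F$. By independence of the rows,
$$
\mathbb E\|\nabla F(\beta^*)-\nabla\mathcal R(\beta^*)\|_2^2\le\frac4m\,\mathbb E\big[\|x\|_2^2(\beta^{*\top}x-y)^2\big]\le\frac{4\sigma^2d}m. \tag{8}
$$
Hence the expected excess risk is $O(\sigma^2d/m+\mathbb EV/K)$. Rounding adds at most $\sigma^2/m$ (Appendix B.4). Since $\mathbb EF_{\min}\le\mathbb EF(\beta^*)\le\sigma^2$, the better of the two estimates in Lemma 4.1 gives (5).

On a periodic path all the $Q_q$ are copies of one stretch $Q$. Two features meet in $P$ exactly when they meet in $Q$. The path is a prefix of $K$ copies of $Q$, so $n_{ij}\le K(n_{ij}(Q)+1)\le2Kn_{ij}(Q)$. Therefore
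$$
\kappa_1(Q)/K\le2\kappa_1\le2\kappa_s .
$$
A pair that does not meet has $n_{ij}\le2r(K+1)\le4rK$, so $\nu_s(Q)/K\le4r\kappa_s$. Substituting both bounds into (5) proves the upper bound in (6). The lower bound is Theorem 3.5. ∎

With longer messages, periodicity can be dropped at the cost of the two ends of the path.

**Theorem 4.5 (Arbitrary covered paths).** Let $P^\circ$ be $P$ without its first $M$ and last $M$ agents. Under Assumption 2.1, if $K\ge4$, $m\ge CdL$ and $b\ge Cd^2L^2$, then
$$
\mathcal E\le C\Big(\frac{\sigma^2d}m+\frac{\kappa_1(P^\circ)}b+\frac{d^5L^3}{b^2}\Big).
$$

For constant $\sigma$ and large $b$, this matches Theorem 3.5 whenever $\kappa_1(P^\circ)=O(\kappa_1)$.

### 4.4 Comparison with the shared sketch

The bound (1) has the same compression term on all three families below. Their minimax rates differ.

**Corollary 4.6.** Assume (3).

1. *Worst case.* Every $M$-covered path satisfies
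$$
\mathcal E\le C\sigma^2d\Big(\frac1m+\frac L{bK}\Big).
$$
If the path cycles through a partition of $[d]$ into $M$ sets, at least two of them nonempty, then
$$
\mathcal E\ge c\,\sigma^2d\Big(\frac1m+\frac1{bK}\Big).
$$

2. *Heavy overlap.* If $d$ is a power of two, there is a periodic path with $M=2\log_2d$ on which
$$
\mathcal E=\widetilde\Theta\Big(\frac{\sigma^2d}m+\frac{\min\{\sigma,\ \sigma^2d\}}{bK}\Big).
$$

3. *Random allocation.* Let each agent observe each feature independently with probability $p$, and let $M=\lceil p^{-2}\log(d^2D/\delta)\rceil$. With probability at least $1-\delta$, the path is $M$-covered and $\mathcal E=\Theta(\sigma^2d/m)$.

Part 1 limits how far statistics can be separated from communication. With disjoint feature sets, the effective sample size is $\min\{m,bK\}$ up to a logarithm. Row subsampling attains it, so under Assumption 2.3 no sketch improves the minimax rate by more than that logarithm.

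Part 2 shows that a compression term proportional to the benchmark risk cannot be tight at all noise levels. Up to logarithms, overlap saves a factor $d$ there at constant noise and saves nothing when $\sigma\le1/d$. Part 3 shows that compression costs only a constant factor under random allocation at sufficient depth.

We do not know whether the factor $rL$ in (6) can be removed for small $\sigma$. We have also not determined the rate outside (3), in particular for messages shorter than $d$ words.

## A Deferred proofs for the lower-bound analysis

### A.1 Bilinear outputs

*Proof of Theorem 3.2.* It suffices to prove the bound for each value of the coins, so assume the protocol is deterministic. Let $e>0$ be any number with
$$
e^2\ge\mathbb E_0h^2+\mathbb E_\rho(h-\tau)^2 .
$$
By Theorem 3.1 and Pinsker's inequality, after at most $2N$ bits the laws of either view under $\mathbb P_0$ and $\mathbb P_\rho$ are within $0.01$ in total variation.

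We first replace $U$ and $U'$ by short vectors. The inputs that produce a transcript $\Pi$ form a rectangle, and on this rectangle $h$ is a matrix of rank at most $N$. Take its singular value decomposition
$$
h=\sum_{l\le N}s_l\,u_l(Z)\,u'_l(Z'),
$$
orthonormal for the uniform measures on the two sides and padded with zero terms if needed. Redefine $U=(\sqrt{s_l}\,u_l)_l$ and $U'=(\sqrt{s_l}\,u_l')_l$. Each vector is still a function of its owner's view, and $h$ is unchanged.

Under $\mathbb P_0$ the inputs are uniform on the rectangle, so
$$
\mathbb E_0[\|U\|_2^2\mid\Pi]=\mathbb E_0[\|U'\|_2^2\mid\Pi]=\sum_ls_l\le\sqrt N\ \mathbb E_0[h^2\mid\Pi]^{1/2}.
$$
By Jensen's inequality, both unconditional expectations are at most $\sqrt N\,e$. Put $\Lambda=100\sqrt N\,e$. Each squared norm exceeds $\Lambda$ with probability at most $0.01$ under $\mathbb P_0$, and hence at most $0.02$ under $\mathbb P_\rho$.

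We now extend the protocol by $N$ bits so that Bob can approximate $h$. If $\|U\|_2^2\le\Lambda$, Alice appends a coordinate that makes her squared norm exactly $\Lambda$. Otherwise she appends zero. Bob appends zero to $U'$. For public standard Gaussian vectors $\Gamma_1,\dots,\Gamma_N$, Alice sends the signs of $\langle\Gamma_l,U\rangle$. Bob computes
$$
\widetilde h=\frac{\sqrt{\pi\Lambda/2}}N\sum_{l=1}^N\operatorname{sign}\langle\Gamma_l,U\rangle\,\langle\Gamma_l,U'\rangle .
$$
Fix inputs on which both original squared norms are at most $\Lambda$. Then $\widetilde h$ has mean $h$ and variance at most $\pi\Lambda^2/(2N)\le(126e)^2$. So $|\widetilde h-h|\le1260e$ with conditional probability at least $0.99$.

Also, $h$ is within $10e$ of its target, $0$ or $\tau$, with probability at least $0.99$. A union bound gives
$$
\mathbb P_0(|\widetilde h|\le1270e)\ge0.94,\qquad\mathbb P_\rho(|\widetilde h-\tau|\le1270e)\ge0.94 .
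$$
Both events are determined by Bob's view, so the total variation bound shows that they cannot be disjoint. Thus $|\tau|\le2540e$, which gives $e^2\ge10^{-7}\tau^2$. ∎

### A.2 The hard family

*Proof of Lemma 3.3.* We have $|y|\le(s+1)/(2s)\le1$. The only nonzero correlations between distinct coordinates of $(x,\xi)$ are
$$
\mathbb E\,x_ix_{j(i)}=\theta_i/2,\qquad\mathbb E\,x_i\xi=-\theta_i/2\qquad(i\in I).
$$
The off-diagonal entries in each row of $\Sigma$ are nonnegative and sum to at most $1/4$. Hence $\Sigma\succeq\frac34I_d$.

Moreover $\mathbb E\,x_jy=1/(2s)$ for $j\in T$, and every other feature is uncorrelated with $y$. The normal equations are therefore solved by
$$
\beta_j=\frac1{2s}\Big(1-\frac14\sum_{i:\,j(i)=j}\theta_i^2\Big)^{-1}\quad(j\in T),\qquad \beta_i=-\frac{\theta_i}2\,\beta_{j(i)}\quad(i\in I),
$$
with all other coordinates zero. For $j\in T$ we have $\frac1{2s}\le\beta_j\le\frac8{15s}$, so $\|\beta\|_1\le\frac8{15}\cdot\frac54<1$.

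The unconstrained minimizer thus lies in $\mathcal B$ and equals $\beta^*$. This gives the claims about $\beta_i^*$, and shows that the excess risk of any $\beta'$ is $\|\beta'-\beta^*\|_\Sigma^2$. Finally, the predictor $\sum_{j\in T}x_j/(2s)$ has risk $1/(4s^2)\le\sigma^2$. ∎

### A.3 Two-party simulation

*Proof of Lemma 3.4.* Write $j=j(i)$. We have $p_\theta=\frac12p'+\frac12p''$, where
$$
p'=1+\theta_ix_i(x_j-\xi),\qquad p''=1+\sum_{l\in I\setminus\{i\}}\theta_lx_l(x_{j(l)}-\xi).
$$
Both are densities, and $p''$ does not depend on $\theta_i$.

For each row $v\in[m]$, toss a public fair coin. On tails, draw the row publicly from $p''$. On heads, proceed as follows.

- Publicly draw uniform signs for all features other than $i$ and $j$.
- Publicly draw the value of $x_j+\xi$ as a sum of two independent uniform signs.
- Set $x_i=Z_v'$.
- If $x_j+\xi=0$, set $x_j=Z_v$. Otherwise the sum determines $x_j$.

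The density $p'$ equals $1+2\theta_ix_ix_j$ when $x_j+\xi=0$, and equals $1$ otherwise. So under $\mathbb P_{2\theta_i}$ the rows are independent draws from $\mathcal D_\theta$. The labels are public. Alice knows every column except $X_i$, and Bob knows every column except $X_j$.

If $N_i=m$, Alice sends $Z$ and Bob computes $\widehat\beta_i$. They take $U=(1,0,\dots,0)$ and $U'=(\widehat\beta_i,0,\dots,0)$.

Otherwise $n_{ij}$ is finite and $N_i=b\,n_{ij}$. Cut the path just before each agent at which the letter changes. This gives $n_{ij}+1$ runs, each containing observers of only one of the two features. Alice simulates the runs that observe $j$, and Bob simulates those that observe $i$. They exchange one $b$-bit message at each cut.

Unrolling the recursion for $f_D$ gives
$$
\widehat\beta_i=\sum_{t:\ i\in S_t}w_{t,i}\prod_{t'>t}a_{t'} .
$$
Group the terms by the run of Bob that contains $t$. Within a group, the product of Alice's weights $a_{t'}$ is the same for all terms, and Bob knows all other factors. Bob has at most $n_{ij}\le N_i$ runs. After padding with zeros, $\widehat\beta_i=\langle U,U'\rangle$ with $U,U'\in\mathbb R^{N_i}$. ∎

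## B Deferred proofs for the fresh-row protocol

### B.1 Variance of the gradient estimates

*Proof of Lemma 4.1.* Consider the alternation estimate, and a pair $i,j$ that does not meet in $Q$. Each product has mean $\widehat\Sigma_{ij}$ and absolute value at most one. Since $n_{ij}(Q)\ge2$, at least $\lfloor n_{ij}(Q)/2\rfloor\ge n_{ij}(Q)/3$ alternations go from $j$ to $i$. So at least $b|\beta_j|n_{ij}(Q)/12$ products are averaged.

For fixed $i$, all products are independent. Summing the variances of the coordinates gives
$$
\mathbb E\|\widehat g-g(\beta)\|_2^2\le\frac{12}b\sum_j|\beta_j|\sum_i\frac1{n_{ij}(Q)}\le\frac{12\,\kappa_1(Q)}b .
$$

Now consider the residual estimate. If $z_i>\sigma$, coordinate $i$ is unbiased with variance at most $F(\beta)/k$. If $z_i\le\sigma$, its error is
$$
(\mathsf E_k-\mathsf E_m)\Big[x_i\sum_{j:\ n_{ij}(Q)<\infty}\beta_jx_j\Big],
$$
which has mean zero and variance at most $z_i^2/k$.

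To sum these bounds, form a set $T$ from $s$ independent draws. Each draw returns $j$ with probability $|\beta_j|$, and returns nothing with the remaining probability. Feature $i$ fails to meet some member of $T$ with probability
$$
1-(1-z_i)^s\ge\tfrac12\min\{1,sz_i\}\ge\tfrac12\min\{1,z_i^2/\sigma^2\}.
$$
At most $\nu_s(Q)$ features do so for any $T$. Taking expectations,
$$
\sum_i\min\{\sigma^2,z_i^2\}\le2\sigma^2\nu_s(Q).
$$
In particular, at most $\min\{d,2\nu_s(Q)\}$ coordinates have $z_i>\sigma$. The total variance is therefore at most
$$
\frac{2\sigma^2\nu_s(Q)+2\nu_s(Q)F_{\min}+d\,(F(\beta)-F_{\min})}k .
$$
Since $k\ge4d$, this proves (4). ∎

### B.2 Optimization and population transfer

*Proof of Lemma 4.2.* Let $u$ minimize $F$ over $\mathcal B$. Fix a step $q$, and write $\beta=\beta^{(q)}$, $\beta^+=\beta^{(q+1)}$ and $\zeta=\widehat g_q-g(\beta)$. Expanding $F$ around $\beta$ gives
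$$
F(\beta^+)-F(u)=2\langle g(\beta),\beta^+-u\rangle+\|\beta^+-\beta\|_{\widehat\Sigma}^2-\|u-\beta\|_{\widehat\Sigma}^2 .
$$
The optimality of $\beta^+$ gives
$$
2\langle\widehat g_q,\beta^+-u\rangle\le\alpha_q\big(\|u-\beta\|_G^2-\|u-\beta^+\|_G^2-\|\beta^+-\beta\|_G^2\big).
$$
The term $\langle\zeta,\beta-u\rangle$ has mean zero. Since $\alpha_q\ge2$,
$$
-2\langle\zeta,\beta^+-\beta\rangle-(\alpha_q-1)\|\beta^+-\beta\|_G^2\le\frac{\|\zeta\|_{G^{-1}}^2}{\alpha_q-1}\le\frac{2\|\zeta\|_2^2}{\mu\alpha_q}.
$$
Put $e_q=\mathbb EF(\beta^{(q)})-F_{\min}$ and $\Delta_q=\mathbb E\|\beta^{(q)}-u\|_G^2$. Combining these displays with $\widehat\Sigma\preceq G\preceq\chi\widehat\Sigma$, (4) and $\mu\ge1$, we get
$$
e_{q+1}\le\Big(\alpha_q-\frac1\chi\Big)\Delta_q-\alpha_q\Delta_{q+1}+\frac{2V}{\mu\alpha_q}+\frac{e_q}{2\alpha_q}. \tag{9}
$$

The weights satisfy $\omega_q(\alpha_q-1/\chi)\le\omega_{q-1}\alpha_{q-1}$. For $q\le J$ this is an equality. For $q>J$ it reads $\alpha_q(\alpha_q-1/\chi)\le(\alpha_q-1/(2\chi))^2$. Since $\gamma\ge1/2$, we also have $\omega_q/\alpha_q\le\min\{1,\omega_{q-1}\}$.

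Multiply (9) by $\omega_q$ and sum over $q$. With $\omega_0=2\gamma^J$, this gives
$$
\frac12\sum_{q=1}^{2J}\omega_qe_{q+1}\le\gamma^J(4\Delta_1+e_1)+\frac{4JV}\mu .
$$
We have $\Delta_1\le\|G\|$, $e_1\le1$ and $W\ge\max\{2,J^2/(4\chi)\}$. Dividing by $W/2$ and using the convexity of $F$ proves the lemma. ∎

*Proof of Lemma 4.3.* Put $v=\beta-\beta^*$, $a=\langle\nabla\mathcal R(\beta^*),v\rangle$ and $\zeta=\nabla\Phi(\beta^*)-\nabla\mathcal R(\beta^*)$. The optimality of $\beta^*$ gives $a\ge0$. The left inequality then follows from $\mathcal R(\beta)-\mathcal R(\beta^*)=a+\|v\|_\Sigma^2$. For the right inequality,
$$
\Phi(\beta)-\Phi(\beta^*)\ge a+\langle\zeta,v\rangle+\tfrac14\|v\|_\Sigma^2\ge\tfrac18\big(a+\|v\|_\Sigma^2\big)-\frac2\lambda\|\zeta\|_2^2 .\qquad∎
$$

### B.3 Covariance estimates

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. Take $n$ independent positive semidefinite $d\times d$ matrices with mean $I_d$ and norm at most $\Lambda$. Their average has all eigenvalues in $[\frac12,\frac32]$, except with probability at most $2de^{-n/(12\Lambda)}$.

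For the first part of $\Omega$, apply this to $\Sigma^{-1/2}xx^\top\Sigma^{-1/2}$, with $n=m$ and $\Lambda=d/\lambda$.

The second part always holds if $\mu\ge2d$, because $\Sigma,\widetilde\Sigma\preceq dI_d$. If $\mu<2d$, apply the bound to
$$
(\Sigma+\mu I_d)^{-1/2}(xx^\top+\mu I_d)(\Sigma+\mu I_d)^{-1/2},
$$
with $n=\ell$ and $\Lambda=3d/\mu$. Here $n/\Lambda\ge C_1L/3$. For large enough constants, the two failure probabilities sum to at most $4de^{-2L}\le\sigma^2/m$.

### B.4 Finite precision

Every transmitted real number is $O(1)$ in absolute value. Round it toward zero to a multiple of $\eta=e^{-C_2L}$, so that it takes $O(L)$ bits. The iterates and the running sum then stay in $\mathcal B$.

Define $G$ from the rounded rows. This changes it by $O(d\eta)\le1$ in norm. By (7), the hypotheses of Lemma 4.2 still hold on $\Omega$ with $\chi=26\mu/\lambda$.

The computed gradient differs by $O(D\eta)$ per coordinate from the unbiased estimate at the transmitted iterate. The update is the $G$-orthogonal projection of $\beta^{(q)}-G^{-1}\widehat g_q/\alpha_q$ onto $\mathcal B$, and projections are nonexpansive. So the transmitted $\beta^{(q+1)}$ is within $\eta\,\mathrm{poly}(d,D,L)$ of the exact update from the transmitted $\beta^{(q)}$.

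Since $\alpha_q\le D+2$ and $\|G\|=O(dL)$, this adds $\eta\,\mathrm{poly}(d,D,L)$ to the right side of (9). It adds at most twice as much to the conclusion of Lemma 4.2. Finally, the running sum is off by at most $dD\eta$ in $\ell_1$, and $\mathcal R$ is $4$-Lipschitz in this norm on $\mathcal B$. For large $C_2$, the total effect is at most $\sigma^2/m$.

### B.5 Arbitrary covered paths

*Proof of Theorem 4.5.* The hypotheses make $\ell$ a large multiple of $dL$. The first block collects the first $\ell$ rows and computes the minimizer $\beta^{(1)}$ of their empirical risk over $\mathcal B$. The stretch $P^\circ$ computes a single alternation estimate $\widehat g$ at $\beta^{(1)}$. The last $M$ agents install the minimizer over $\mathcal B$ of
$$
\Phi(\beta)=2\langle\widehat g,\beta\rangle+\|\beta-\beta^{(1)}\|_{\widetilde\Sigma}^2 .
$$

By the matrix Chernoff bound and entrywise Hoeffding bounds, with probability at least $1-\sigma^2/m$ we have
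$$
\widetilde\Sigma\succeq\Sigma/2,\qquad\|\widetilde\Sigma-\widehat\Sigma\|^2=O(d^2L/\ell).
$$
The complement contributes at most $4\sigma^2/m$, so we restrict all expectations to this event. Lemma 4.3 and (8), applied to the first $\ell$ rows, give $\mathbb E\|\beta^{(1)}-\beta^*\|_2^2=O(d/\ell)$.

Now decompose
$$
\tfrac12\big(\nabla\Phi-\nabla\mathcal R\big)(\beta^*)=\big(\widehat g-g(\beta^{(1)})\big)+(\widetilde\Sigma-\widehat\Sigma)(\beta^*-\beta^{(1)})+\tfrac12\big(\nabla F-\nabla\mathcal R\big)(\beta^*).
$$
The first term has mean square at most $12\kappa_1(P^\circ)/b$, and the third at most $\sigma^2d/m$. The second vanishes if $\ell=m$. Otherwise its mean square is $O(d^3L/\ell^2)=O(d^5L^3/b^2)$. Lemma 4.3, applied to $\Phi$, gives the bound.

Rounding perturbs $\beta^{(1)}$, the output, and the gradients and Hessians above by $\eta\,\mathrm{poly}(d,D)$. The matrices remain above $\Sigma/4$, as Lemma 4.3 requires, and the added error is at most $\sigma^2/m$. ∎

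### B.6 The three allocations

*Proof of Corollary 4.6.* (1) The upper bound is (5) with $\nu_s\le d$. For the lower bound, take $j$ in a smallest nonempty part. At least $d/2$ features do not meet $j$, and each alternates with it at most $4K$ times. So $\kappa_s\ge d/(8K)$, and Theorem 3.5 applies.

(2) Write $d=2^{h+1}$, and index the features by $(v,e)\in\{0,1\}^h\times\{0,1\}$. One period consists of the $2h+2$ sets
$$
\{(v,e):e=a\},\qquad\{(v,e):v_l\oplus e=a\}\qquad(a\in\{0,1\},\ l\in[h]).
$$
Features with the same $e$ meet. If $v_l\ne v'_l$, then $(v,0)$ and $(v',1)$ meet in one of the sets for $l$. The features $(v,0)$ and $(v,1)$ never meet. Thus every feature fails to meet exactly one other.

Each feature appears $r=h+1$ times per period, so the pairs that do not meet have $K\le n_{ij}\le4rK$. Hence
$$
\frac{\min\{s,d\}}{4rK}\le\kappa_s\le\frac{\min\{s,d\}}K,
$$
and (6) gives the claim.

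(3) A given pair, possibly with $i=j$, fails to meet in a given window of $M$ agents with probability at most $e^{-p^2M}$. There are at most $d^2$ pairs and $D$ windows. So with probability at least $1-\delta$, all pairs meet in all windows. On this event the path is $M$-covered and every $\kappa_1(Q_q)$ is zero. The claim follows from (5) and Theorem 3.5. ∎
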